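# On the Number of Sample-Path Solutions in Stochastic Root Finding and Simulation Optimization with Piecewise Polynomial Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-path methods replace a stochastic root-finding or optimization problem by an average of $m$ simulated paths. Their theory often assumes that this average has one solution near each true solution and none elsewhere. We determine what happens when the paths have jumps (root finding) or kinks (optimization). We assume a fixed dimension, piecewise polynomial paths, a bounded and compactly supported input density, switching surfaces in general position, and nonlattice noise.

Our main result is an asymptotic formula for the expected number of sample-path solutions. Near a nondegenerate root or critical point, the number converges in distribution and its mean has an explicit limit. For root finding the limit is $|\det A|/|\det H|$, where $H$ is the true Jacobian and $A$ is the mean pathwise Jacobian. For optimization with convex pieces it is $\det(H+H^-)/|\det H|$, where $H$ is the true Hessian and $H^-$ is the curvature carried by concave kinks. Along a nondegenerate $r$-dimensional manifold of roots or critical points, the mean divided by $m^{r/2}$ has an explicit limit.

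We characterize the nondegenerate saddle points and maxima near which sample-path local minimizers appear with nonvanishing probability. At these points, the rigidity assumption of retrospective approximation fails with probability one. With independent samples, a descent solver, and tolerances of order $m^{-1/2}$, retrospective approximation nevertheless converges to a true local minimizer, provided that the critical points are nondegenerate and have distinct values and nonsingular noise.

*Subject classifications:* simulation: efficiency; programming: stochastic, nondifferentiable.

## 1. Introduction and Motivation

The stochastic root-finding problem (SRFP) and the simulation-optimization problem (SOP) ask for a zero or a local minimizer of a function that can only be estimated by simulation. Sample-average approximation averages $m$ sample paths and gives the result to a deterministic solver. Retrospective approximation (RA) does so repeatedly, with growing sample sizes, shrinking tolerances, and warm starts.

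Pasupathy (2010) showed how to balance RA's sample sizes against its tolerances. His analysis takes the sample-path problem to resemble the true problem in three ways. Its solution is unique, its derivative converges to the true derivative, and its local minimizers are *rigid*, meaning that their basins do not collapse as $m$ grows. Uniqueness and rigidity are supported there by practical experience.

Simulation outputs, however, are routinely built from minima, maxima, and thresholds. An average of $m$ such paths has order $m$ kinks, although its expectation is smooth. A local solver works on this kinked function. Two questions follow.

—How many solutions does a sample-path problem have, and where are they?

—If some lie near points that do not solve the true problem, can RA converge to such a point?

The answer to the first question comes from a familiar defect. When paths jump, differentiating them one at a time gives a biased estimate of the true Jacobian. We show that the determinant of the biased Jacobian, divided by that of the true one, gives in absolute value the limiting mean number of sample-path roots. A related formula counts local minimizers. For instance, locate $q$ facilities to minimize the mean squared distance to $m$ uniform points on an interval. The expected number of sample-path local minimizers next to the true optimum then tends to $4^{q-1}/q$.

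### 1.1. Contributions

All results use Assumptions 1 and 2: piecewise smooth paths, a bounded and compactly supported input density, and switching surfaces in general position. The first three contributions also use Assumption 3, which requires polynomial pieces and nonlattice noise.

1. We derive an asymptotic formula for the expected number of sample-path solutions, with no nondegeneracy condition on the true problem (Theorem 1). Its weight is a single determinant for SRFPs, and for SOPs whose mean pathwise Hessian is semidefinite (Theorem 2).

2. Near a nondegenerate point, the solutions form a cluster of diameter $O_p(1/m)$, and their number has a limit law (Theorem 3). Near a manifold of critical points, their expected number can diverge (Corollary 1 and §7.3).

3. We give a necessary and sufficient condition for local minimizers to appear near a nondegenerate saddle point or maximum with nonvanishing probability. When it holds, rigidity fails with probability one (Theorem 4).

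4. We replace rigidity by a descent condition on the solver. If the critical points are nondegenerate, with distinct values and nonsingular noise, then RA with independent samples and tolerances $O(m^{-1/2})$ converges to a true local minimizer (Theorem 5).

### 1.2. Organization

Section 2 gives the model, and §3 reviews earlier work. The counting results appear in §4 and their consequences for RA in §5. Section 6 discusses the assumptions, §7 works out three examples, and §8 concludes. Five supporting lemmas are proved in the appendix.

## 2. Problem Statements and Notation

We use the following notation: (i) $B(x,r)$ is a closed ball, $B_T=B(0,T)$, and $Q=[0,1)^q$; (ii) $\varphi_\Sigma$ is the $N(0,\Sigma)$ density; (iii) $c^\pm=\max(\pm c,0)$; (iv) $A_L$ is the restriction of the quadratic form $A$ to a subspace $L$; (v) $\det_+A$ equals $\det A$ if $A\succ0$ and zero otherwise, and a form on $\{0\}$ counts as positive definite with determinant one; (vi) $\operatorname{pdet}$ is the product of the nonzero eigenvalues; (vii) "wp1" means with probability one; (viii) $C$ and $\delta$ are positive constants that do not depend on $m$ and may change from line to line.

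Let $\mathcal O\subset\mathbb R^q$ be open and $\mathfrak D\subset\mathcal O$ compact. Let $\omega,\omega_1,\omega_2,\ldots$ be i.i.d. inputs in $\mathbb R^p$.

*SRFP.* The simulation returns $Y(x,\omega)\in\mathbb R^q$, and we seek a zero of $g(x)=\mathrm E Y(x,\omega)$. A *sample-path solution* is an isolated zero of $\bar Y_m=m^{-1}\sum_{i\le m}Y(\cdot,\omega_i)$.

*SOP.* The simulation returns $F(x,\omega)\in\mathbb R$, and we seek a local minimizer of $f(x)=\mathrm EF(x,\omega)$. A *sample-path solution* is a strict local minimizer, in $\mathcal O$, of $\bar F_m=m^{-1}\sum_{i\le m}F(\cdot,\omega_i)$. Here $Y$ denotes the pathwise gradient, and again $g=\mathrm EY$.

In both contexts, $N_m$ is the number of sample-path solutions in $\mathfrak D$.

**Assumption 1.** *The input has a bounded density $\pi$ that vanishes off a compact set $\Omega$. There are $C^3$ switching functions $h_1,\dots,h_J$ on $\mathcal O\times\mathbb R^p$, with pattern $\sigma(x,\omega)=(\mathbf 1\{h_j(x,\omega)>0\})_{j\le J}$, and $C^2$ pieces $Y_\sigma$ such that $Y(x,\omega)=Y_{\sigma(x,\omega)}(x,\omega)$. In the SOP, $F(x,\omega)=F_{\sigma(x,\omega)}(x,\omega)$ with $C^3$ pieces, $Y_\sigma=\nabla_xF_\sigma$, and $F(\cdot,\omega)$ is continuous for every $\omega\in\Omega$.*

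**Assumption 2.** *For each $x\in\mathcal O$ and each $j$, both $\nabla_xh_j$ and $\nabla_\omega h_j$ are nonzero on $\Omega_j(x)=\{\omega\in\Omega:h_j(x,\omega)=0\}$. At almost every point of this surface, $\pi$ is continuous and no other switching function vanishes.*

**Assumption 3.** *(i) The switching functions and the pieces are polynomials in $x$ of bounded degree. (ii) For each $x\in\mathfrak D$, $Y(x,\omega)$ is nonlattice: $|\mathrm Ee^{\mathrm i\theta^TY(x,\omega)}|<1$ for all $\theta\ne0$.*

Define
$$A(x)=\mathrm E\,\nabla_xY(x,\omega),\qquad \Sigma(x)=\operatorname{Cov}Y(x,\omega).$$
The pathwise Jacobian in the first expression exists wp1. Assumption 3(ii) implies $\Sigma(x)\succ0$ on $\mathfrak D$.

We next describe the jumps. Let $\mu_{j,x}$ be surface measure on $\Omega_j(x)$, weighted by $\pi/\|\nabla_\omega h_j\|$. For $\mu_{j,x}$-almost every $\omega$, two pieces meet at $x$: a piece $Y_+$ where $h_j>0$ and a piece $Y_-$ where $h_j\le0$. Put
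$$a=\nabla_xh_j(x,\omega),\qquad b=Y_+(x,\omega)-Y_-(x,\omega).$$
The *jump measure* $\nu_x$ is the sum over $j$ of the images of $\mu_{j,x}$ under $\omega\mapsto(a,b)$. It is finite and has compact support.

In the SOP, the two pieces of $F$ agree on the switching surface, so $b=ca$ for a scalar $c$. The kink is convex if $c>0$ and concave if $c<0$. The curvatures carried by the two kinds of kink are
$$H^+(x)=\int c^+aa^T\,d\nu_x,\qquad H^-(x)=\int c^-aa^T\,d\nu_x.$$

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) $\Pr\{|h_j(x,\omega)|\le s\}\le Cs$ for all $s>0$, uniformly for $x$ in compact subsets of $\mathcal O$.*

*(b) Let $x_n\to x\in\mathcal O$, $s_n\downarrow0$, and $R>0$. On $[-R,R]\times\Omega$, the law of $(h_j(x_n,\omega)/s_n,\omega)$, multiplied by $1/s_n$, converges weakly to $dt\otimes\mu_{j,x}$. The probability that two switching functions lie in $[-Rs_n,Rs_n]$ at $x_n$ is $o(s_n)$.*

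*(c) The matrices $A$ and $\Sigma$ are continuous in $x$, and $\nu_x$ and the law of $Y(x,\omega)$ are weakly continuous. The function $g$ is $C^1$, with Jacobian*
$$H(x)=A(x)+\int ba^T\,d\nu_x.$$
*In the SOP, $g=\nabla f$ and $H=\nabla^2f=A+H^+-H^-$.*

Finally, let $\mathcal Y(x,\omega)$ be the convex hull of those $Y_\sigma(x,\omega)$ for which $\sigma$ agrees with $\sigma(x,\omega)$ at every $j$ with $h_j(x,\omega)\ne0$. Put $\bar{\mathcal Y}_m=m^{-1}\sum_{i\le m}\mathcal Y(\cdot,\omega_i)$, and call $x$ *stationary* if $0\in\bar{\mathcal Y}_m(x)$.

A continuous selection from finitely many $C^1$ functions is locally Lipschitz, and its Clarke subdifferential lies in the convex hull of their gradients (Scholtes 2012, Chapter 4). Hence every local minimizer of $\bar F_m$ is stationary. So is every zero of $\bar Y_m$.

## 3. Abbreviated Literature Review

RA is due to Chen and Schmeiser (2001). The rigidity condition used by Pasupathy (2010) comes from Bastin et al. (2006). Newton et al. (2021) analyze RA for smooth nonconvex objectives, with first-order stationarity as the target. Avoidance of unstable points is well studied for stochastic approximation (Pemantle 1990, Davis et al. 2021). Those results concern small noisy steps, whereas an RA iteration is the output of an unspecified solver.

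For smooth paths and nondegenerate critical points, Mei et al. (2018) prove that the critical points of the sample average correspond one-to-one to those of its mean, with the same indices. For nonsmooth paths, Jin et al. (2018) point out that shallow local minima can arise, and design algorithms that smooth them away. Tian and Royset (2026) obtain consistency of stationary points from uniform laws for subdifferentials. Asymptotic normality of approximate roots of nonsmooth equations is classical (Pakes and Pollard 1989). These nonsmooth results do not count solutions.

The closest counting result that we know is one-dimensional. Nair et al. (1986) obtain geometric limit laws for the number of crossings between an empirical distribution function and another distribution function. Reeds (1985) counts the false maxima of the Cauchy location likelihood, which are caused by outliers. Maillard et al. (2020) count critical points of smooth empirical risks in growing dimension.

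Our proof follows the Kac–Rice idea of integrating a local density of solutions (Azaïs and Wschebor 2009); see Borovkov and Last (2008) for scalar processes with jumps. We combine this idea with the local limit theorem of Stone (1965) and a Poisson hyperplane approximation. Determinant integrals for intersections of Poisson hyperplanes are standard (Schneider and Weil 2008). The formula for $H$ in Lemma 1 is also of a known type, and Pollard (1982) gives it for $k$-means clustering. To our knowledge, the multidimensional counting formulas and the resulting criterion for spurious minimizers are new.

## 4. Counting Sample-Path Solutions

We first state the results. We then study the sample-path problem at scale $1/m$ and use it to prove them.

### 4.1. The Counting Formulas

In the SRFP, define the weight $w(x)=|\det A(x)|$. In the SOP, define
$$w(x)=\sum_{j=0}^q\frac1{j!}\int\Big(\prod_{i=1}^jc_i^+\Big)\det(\Gamma^T\Gamma)\,{\det}_+\big(A(x)_L\big)\,d\nu_x^{\otimes j},\tag{1}$$
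where $\Gamma=[a_1,\dots,a_j]$ and $L=\ker\Gamma^T$. The $j$th term accounts for minimizers that lie on $j$ kinks, and the term $j=0$ is $\det_+A(x)$.

The integrand is continuous in $(\Gamma,c,A)$, because it tends to zero when the columns of $\Gamma$ become dependent. Thus $w$ is continuous by Lemma 1(c).

**Theorem 1.** *Let Assumptions 1–3 hold, and let $g\ne0$ on the boundary of $\mathfrak D$. Then, for some $\delta>0$,*
$$\mathrm EN_m=m^{q/2}\int_{\mathfrak D}w(x)\,\varphi_{\Sigma(x)}\big(\sqrt m\,g(x)\big)\,dx+o\Big(1+m^{q/2}\int_{\mathfrak D}e^{-\delta m\|g(x)\|^2}dx\Big).$$

The SOP weight often collapses to one determinant.

**Theorem 2 (SOP).** *Under Assumptions 1 and 2, the following hold at each $x$.*

*(i) If $A\succeq0$, then $w=\det(A+H^+)=\det(H+H^-)$.*

*(ii) If $A\preceq0$, then $w=\det H^+$.*

*(iii) In general, $w>0$ if and only if $A$ is positive definite on $\ker H^+$.*

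**Proof.** In an orthonormal basis adapted to $L$, one finds
$$\det(\Gamma^T\Gamma)\det A_L=(-1)^j\det\begin{pmatrix}A&\Gamma\\ \Gamma^T&0\end{pmatrix}.\tag{2}$$
For invertible $A$, the right side is $\det A\cdot\det(\Gamma^TA^{-1}\Gamma)$. The Cauchy–Binet expansion gives
$$\det(I+tA^{-1}H^+)=\sum_{j=0}^q\frac{t^j}{j!}\int\Big(\prod_ic_i^+\Big)\det(\Gamma^TA^{-1}\Gamma)\,d\nu^{\otimes j}.\tag{3}$$
Therefore (1), with $\det$ in place of $\det_+$, equals $\det(A+H^+)$. By continuity this also holds for singular $A$.

If $A\succeq0$, then $\det_+A_L=\det A_L$ for every $L$, which proves (i). If $A\preceq0$, only the term $j=q$ survives, and (3) with $A=I$ proves (ii).

For (iii), almost every $a$ with $c>0$ is orthogonal to $\ker H^+$. Hence $L\supset\ker H^+$ wherever the integrand in (1) contributes, which proves necessity. For sufficiency, take $j=\operatorname{rank}H^+$. Independent columns then give $L=\ker H^+$. By (3) with $A=I$, the $j$th term of (1) equals $\operatorname{pdet}(H^+)\det_+A_{\ker H^+}$, which is positive. □

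**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that $g$ has exactly one zero $x^*$ in $\mathfrak D$, that it is interior, and that $H(x^*)$ is nonsingular. Then $N_m$ converges in distribution to a finite random variable $N$, and*
$$\lim_{m\to\infty}\mathrm EN_m=\mathrm EN=\frac{w(x^*)}{|\det H(x^*)|}.\tag{4}$$
*The law of $N$ is given by (9) below. The set of sample-path solutions in $\mathfrak D$ has diameter $O_p(1/m)$. In the SOP, with probability tending to one, every local minimizer of $\bar F_m$ in $\mathfrak D$ is strict.*

For example, take a true minimizer in an SOP with convex pieces. The limit (4) is then $\det(I+H^{-1}H^-)$. It exceeds one whenever $H^-\ne0$, and it is at least $(1+\alpha)^q$ if $H^-\succeq\alpha H$ with $\alpha>0$.

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that the zeros of $g$ in $\mathfrak D$ form a compact $C^2$ manifold $Z$ without boundary, of dimension $r$, in the interior of $\mathfrak D$. Suppose also that $\ker H(x)$ is the tangent space of $Z$ at each $x\in Z$. Then*
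$$\lim_{m\to\infty}\frac{\mathrm EN_m}{m^{r/2}}=(2\pi)^{-r/2}\int_Z\frac{w}{\sqrt{\det\Sigma\;\operatorname{pdet}(H^T\Sigma^{-1}H)}}\,d\mathrm{vol}.\tag{5}$$

### 4.2. The Problem at Scale $1/m$

The first lemma says that jumps average out over distances much larger than $1/m$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\eta>0$.*

*(a) There are $C,\delta$ such that, for $x\in\mathfrak D$, $m'\le m$, and $1\le r\le\delta m$, the following has probability at least $1-Ce^{-\delta r}$. For all $y\in B_r$ and $v\in\sum_{i\le m'}\mathcal Y(x+y/m,\omega_i)$,*
$$\Big\|v-\sum_{i\le m'}Y(x,\omega_i)-\frac{m'}mH(x)y\Big\|\le\eta r.$$

*(b) For each $x^*\in\mathcal O$ there is $\rho>0$ such that the following has probability at least $1-Ce^{-\delta m^{1/4}}$. For all $x,x'\in B(x^*,\rho)$, $v\in\bar{\mathcal Y}_m(x)$, and $v'\in\bar{\mathcal Y}_m(x')$,*
$$\|v-v'-H(x^*)(x-x')\|\le\eta\|x-x'\|+m^{-3/4}.$$

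*(c) A compact subset of $\mathcal O$ on which $g\neq0$ contains a stationary point with probability at most $Ce^{-\delta m}$.*

For the rest of §4, Assumptions 1–3 are in force. The next bound is our only use of polynomial pieces.

**Lemma 3.** *There are at most $Cm^q$ sample-path solutions in $\mathcal O$. If only $n$ paths have a switching function that vanishes somewhere in a given ball in $\mathcal O$, then that ball contains at most $C(1+n)^q$ solutions.*

Let $\Lambda$ bound all $\|\nabla_xh_j\|$ on a neighborhood of $\mathfrak D\times\Omega$. Fix $T\ge\sqrt q$. Call a path *near* $x$ if $\min_j|h_j(x,\omega)|\le\Lambda(T+1)/m$, and *far* otherwise. Far paths are smooth on $x+B_{T+1}/m$.

By Lemma 1(a), the number $n$ of near paths is binomial with bounded mean. It therefore has bounded moments of every order, and $\Pr\{n>\sqrt m\}\le Ce^{-\sqrt m}$. Let $S_l$ be the sum of $l$ independent copies of $Y(x,\omega)$, each conditioned to be far.

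**Lemma 4.** *Let $m$ be large, $x\in\mathfrak D$, $m/4\le l\le m$, and $r\ge1$.*

*(a) $\sup_u\Pr\{\|S_l-u\|\le r\}\le Cr^qm^{-q/2}$.*

*(b) If $l\ge m-\sqrt m$ and $r\le R\sqrt m$ for a fixed $R$, then $\Pr\{\|S_l\|\le r\}\le Cr^qm^{-q/2}e^{-\delta m\|g(x)\|^2}$.*

*(c) Form the sums at points $x_m\to x$ of $\mathfrak D$ with $\sqrt m\,g(x_m)\to v$, and keep $m-l$ fixed. Then $m^{q/2}\Pr\{S_l\in\cdot\}$ converges vaguely to $\varphi_{\Sigma(x)}(v)$ times Lebesgue measure.*

Thus the far paths supply an offset that is asymptotically uniform, while the near paths supply finitely many jumps. This leads to the following deterministic problem.

Fix $A$ and pairs $(a_i,b_i)$, $i\le n$, with $a_i\ne0$. In the SOP, $A$ is symmetric and $b_i=c_ia_i$. For $t\in\mathbb R^n$ and $z\in\mathbb R^q$, put $\ell_i(y)=t_i+a_i^Ty$. The *reference problem* asks for the zeros (SRFP) or local minimizers (SOP) of
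$$P+\sum_iD_i\mathbf 1\{\ell_i>0\}.$$
In the SRFP, $P=z+Ay$ and $D_i=b_i$. In the SOP, $P=z^Ty+\frac12y^TAy$ and $D_i=c_i\ell_i$.

An *approximating sequence* has the form $P_m+\sum_iD_{i,m}\mathbf 1\{\ell_{i,m}>0\}$, where $(P_m,D_{i,m},\ell_{i,m})\to(P,D_i,\ell_i)$ on $B_{T+1}$. The convergence is in $C^1$ for the SRFP and in $C^2$ for the SOP. In the SOP we also require $D_{i,m}=0$ wherever $\ell_{i,m}=0$.

**Lemma 5.** *Let $\mathcal N\subset\mathbb R^q$ be a null set containing $\partial B_T$. The following hold for almost every $(t,z)$.*

*(a) The reference problem has finitely many solutions, and none lies in $\mathcal N$. With $I=\{i:\ell_i(y)=0\}$, a point $y$ is a solution if and only if $I$ is admissible and*
$$z+Ay+\sum_{i:\,\ell_i(y)>0}b_i+\sum_{i\in I}s_ib_i=0\quad\text{for some }s\in(0,1)^I.\tag{6}$$
*In the SRFP, admissible means that $I$ is empty and $A$ is nonsingular. In the SOP, it means that the $a_i$, $i\in I$, are linearly independent, that $c_i>0$ for $i\in I$, and that $A$ is positive definite on the orthogonal complement of these $a_i$.*

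*(b) For every approximating sequence and all large $m$, the zeros or local minimizers in $B_T$ correspond one-to-one to the reference solutions in $B_T$, and converge to them. They are isolated zeros or strict local minimizers, respectively.*

Now fix $x$, and let $\{(t_i,a_i,b_i)\}$ be a Poisson process with intensity $dt\otimes\nu_x$. Define
$$V(y)=A(x)y+\sum_ib_i\big(\mathbf 1\{t_i+a_i^Ty>0\}-\mathbf 1\{t_i>0\}\big).$$
Only finitely many terms are nonzero on a bounded set. In the SOP, $V$ is the gradient, off the hyperplanes, of a continuous piecewise quadratic function $\Phi$.

Let $\mathcal S(z)$ be the set of zeros of $z+V$ (SRFP) or of local minimizers of $z^Ty+\Phi(y)$ (SOP). On each ball this is a reference problem, up to a shift of $z$. For a bounded functional $\xi$ of sets, write
$$\langle\xi\rangle_x=\mathrm E\int_{\mathbb R^q}\#(\mathcal S(z)\cap Q)\,\xi(\mathcal S(z))\,dz.$$

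**Lemma 6.** $\langle1\rangle_x=w(x)$.

**Proof.** By Lemma 5(a), we may count solutions according to their admissible set $I$. The multivariate Mecke formula (Last and Penrose 2017, Theorem 4.4) turns the expected sum over $j$-element sets $I$ into $1/j!$ times an integral over $j$ added points, with intensity $(dt\otimes\nu_x)^{\otimes j}$. The remaining points form an independent copy of the process.

Fix that copy, with field $V$, and fix the added pairs $(a_i,b_i)$. By (6), the solutions in $Q$ that lie on all the added hyperplanes are the preimages of $(t_1,\dots,t_j,z)$ under the map on $Q\times(0,1)^j$ given by
$$t_i=-a_i^Ty,\qquad z=-V(y)-\sum_{i\le j}b_i\big(s_i-\mathbf 1\{t_i>0\}\big).$$
This map is piecewise affine in $(y,s)$, with constant absolute Jacobian
$$\left|\det\begin{pmatrix}A&[b_1,\dots,b_j]\\ \Gamma^T&0\end{pmatrix}\right|.$$
Its domain has volume one, so the integral of the number of preimages equals this Jacobian.

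In the SRFP only $j=0$ is admissible, and we obtain $|\det A|$. In the SOP, substitute $b_i=c_ia_i$, apply (2), and retain the admissible tuples to obtain (1). □

Let $\mathcal S_m(x)$ be the set of $y$ such that $x+y/m$ is a sample-path solution.

**Lemma 7.** *(a) For large $m$ and all $x\in\mathfrak D$,*
$$m^{q/2}\,\mathrm E\#(\mathcal S_m(x)\cap Q)\le Ce^{-\delta m\|g(x)\|^2}+Ce^{-\delta\sqrt m}.$$
*The same bound holds for $m^{q/2}$ times the probability that $x+Q/m$ contains a stationary point.*

*(b) Let $x_m\to x$ in $\mathfrak D$, with $\sqrt m\,g(x_m)\to v$. Let $\xi(\mathcal S)$ be a bounded function of $\#(\mathcal S\cap B_{T'})$ and $\#(\mathcal S\cap B_T)$, where $\sqrt q\le T'\le T$. Then*
$$m^{q/2}\,\mathrm E\big[\#(\mathcal S_m(x_m)\cap Q)\,\xi(\mathcal S_m(x_m))\big]\to\varphi_{\Sigma(x)}(v)\,\langle\xi\rangle_x.$$
*In the SOP, $x_m+Q/m$ contains a nonstrict local minimizer with probability $o(m^{-q/2})$.*

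**Proof.** (a) Condition on which paths are near, and on those paths. Let $S$ be the sum of the far values at $x$. Across $x+Q/m$ the far sum changes by at most $C$, and the near paths contribute at most $Cn$. A stationary point in this cube therefore requires
$$\|S\|\le C(1+n).\tag{7}$$
For $n\le\sqrt m$, Lemmas 3 and 4(b) bound the conditional expected count by $C(1+n)^{2q}m^{-q/2}e^{-\delta m\|g(x)\|^2}$. The event $n>\sqrt m$ contributes at most $Cm^qe^{-\sqrt m}$. Taking expectations proves the first bound, and omitting the count proves the second.

(b) By Lemma 1(b), $n$ converges in law to a Poisson variable. Given $n$, each near path is described by its index $j$, its value $t=mh_j(x_m,\omega)$, and its input $\omega$. These triples converge in law to independent draws from the normalized measures $dt\otimes\mu_{j,x}$ on $|t|\le\Lambda(T+1)$. The limiting points include all Poisson points that affect $V$ on $B_{T+1}$.

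Fix $n$, and use Skorokhod's representation to make this convergence almost sure. Each limiting input lies on exactly one switching surface. For large $m$, near path $i$ therefore has just one relevant switching function, and
$$\ell_{i,m}(y)=mh_j(x_m+y/m,\omega_i)\to t_i+a_i^Ty\quad\text{in }C^2.$$
In the SRFP, the difference of its two pieces tends to $b_i$ in $C^1$. In the SOP, let $D_{i,m}$ be $m$ times the difference of its two pieces of $F$. Its gradient in $y$ tends to $c_ia_i$, its Hessian tends to zero, and it vanishes where $\ell_{i,m}$ does. These statements hold on every fixed ball, so $D_{i,m}\to c_i\ell_i$ in $C^2$.

By Hoeffding's inequality, the average far Jacobian at $x_m$ is within $m^{-1/4}$ of its mean, except with probability $Ce^{-\delta\sqrt m}$. The exceptional event is negligible by Lemma 3. Outside it, the increment of the far sum converges to $A(x)y$ in $C^1$, because second derivatives are bounded.

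Consequently, whenever $S$ converges, $m\bar Y_m(x_m+y/m)$ is an approximating sequence in the SRFP. The same holds in the SOP for $m^2\bar F_m(x_m+y/m)$, up to an additive constant. The offset $z$ is the limit of $S$ plus a vector determined by the near paths.

Apply Lemma 5 with $\mathcal N=\partial Q\cup\partial B_{T'}\cup\partial B_T$. Almost every value of $S$ has a neighborhood on which, for all large $m$, the counts in $Q$, $B_{T'}$, and $B_T$ equal the reference counts at that value. This holds for all nonexceptional far paths, since otherwise we could extract an approximating sequence that contradicts Lemma 5(b).

The relevant values of $S$ are bounded by (7), and the counts are bounded by Lemma 3. Finitely many such neighborhoods cover this bounded range except for a compact set of arbitrarily small measure. Lemma 4(c) therefore shows that $m^{q/2}$ times the conditional expectation converges to
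$$\varphi_{\Sigma(x)}(v)\int\#(\mathcal S(z)\cap Q)\,\xi(\mathcal S(z))\,dz.$$
The bound $C(1+n)^{2q}$ from part (a) lets us integrate over the near paths and sum over $n$. The same argument applies to the indicator of a nonstrict minimizer, whose limit is zero by Lemma 5(b). □

### 4.3. Proofs of the Counting Formulas

**Proof of Theorem 1.** Unless a solution lies within $\sqrt q/m$ of $\partial\mathfrak D$,
$$N_m=m^q\int_{\mathfrak D}\#(\mathcal S_m(x)\cap Q)\,dx.\tag{8}$$
By Lemmas 2(c) and 3, the exceptional event contributes $o(1)$ to the expectation of either side. Put
$$d_m(x)=m^{q/2}\mathrm E\#(\mathcal S_m(x)\cap Q)-w(x)\varphi_{\Sigma(x)}(\sqrt m\,g(x)).$$

Fix $R$. Lemma 7(b) with $\xi=1$, Lemma 6, and a subsequence argument show that $d_m\to0$ uniformly on $\{x\in\mathfrak D:\sqrt m\|g(x)\|\le R\}$. Elsewhere in $\mathfrak D$, Lemma 7(a) gives, after decreasing $\delta$,
$$|d_m(x)|\le Ce^{-\delta R^2}e^{-\delta m\|g(x)\|^2}+Ce^{-\delta\sqrt m}.$$
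Since $R$ is arbitrary, $|d_m(x)|\le o(1)e^{-\delta m\|g(x)\|^2}+Ce^{-\delta\sqrt m}$ uniformly on $\mathfrak D$. Multiply by $m^{q/2}$ and integrate. □

**Proof of Corollary 1.** The hypotheses give $\|g(x)\|\ge\delta\operatorname{dist}(x,Z)$ on $\mathfrak D$. The error in Theorem 1 is therefore $o(m^{r/2})$.

In a tubular neighborhood of $Z$, write $x=x_0+u/\sqrt m$, where $x_0\in Z$ and $u$ is normal to $Z$. By dominated convergence, $m^{-r/2}\mathrm EN_m$ tends to
$$\int_Zw(x_0)\int_{(\ker H(x_0))^\perp}\varphi_{\Sigma(x_0)}(H(x_0)u)\,du\,d\mathrm{vol}(x_0).$$
Evaluating the Gaussian integral gives (5). □

**Proof of Theorem 3.** The limit of $\mathrm EN_m$ is the case $r=0$ of Corollary 1. In particular, $\{N_m\}$ is tight. By Lemma 2(c), we may replace $\mathfrak D$ by a small ball $B(x^*,\rho)$. Choose it so that the singular values of $H(x)$ are at least some $\lambda>0$ there.

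*Localization.* Let $T\ge2\sqrt q$. Let $E_T(x)$ be the event that $\mathfrak D$ contains a solution outside $x+B_T/m$. We claim that, uniformly in $x\in\mathfrak D$ and $T$,
$$m^{q/2}\mathrm E\big[\#(\mathcal S_m(x)\cap Q);E_T(x)\big]\le Ce^{-\delta T}+Ce^{-\delta\sqrt m}.\tag{$*$}$$

Split the sample into two halves. Call a half *bad* if it violates Lemma 2(a), with $\eta=\lambda/20$, at some scale $r=2^iT\le4\rho m$ with $i\ge1$. For small $\rho$, the lemma covers all these scales. Each half is then bad with probability at most $Ce^{-\delta T}$.

Suppose that neither half is bad. Suppose also that $y\in Q$ and $y'\notin B_T$ belong to $\mathcal S_m(x)$, with $x+y'/m\in\mathfrak D$. Choose the scale with $r/2<\|y'\|\le r$. Adding the estimates for the two halves at both points gives $\|H(x)(y'-y)\|\le4\eta r=\lambda r/5$. But $\|y'-y\|\ge r/4$, a contradiction.

It thus suffices to bound the expected count on the event that a given half is bad. Define near paths using the radius $\sqrt q$. Condition on the given half and on the identities and inputs of the near paths in the other half. By (7), the remaining far paths must have their sum in a specified ball of radius $C(1+n)$. Lemmas 3 and 4(a) bound the contribution to $(*)$ by
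$$C\,\mathrm E\big[(1+n)^{2q};\text{ the half is bad}\big]+Ce^{-\delta\sqrt m}.$$
The Cauchy–Schwarz inequality proves $(*)$.

*Finiteness of the limiting set.* Apply Lemma 7(b) with $x_m=x^*$, and use $(*)$. For every $T_1>T$,
$$\big\langle\mathbf 1\{\mathcal S\text{ meets }B_{T_1}\setminus B_T\}\big\rangle_{x^*}\le Ce^{-\delta T}.$$
Let $T_1\to\infty$ and then $T\to\infty$. Since $\mathcal S(z)$ is locally finite almost everywhere, $\langle\mathbf 1\{\#\mathcal S=\infty\}\rangle_{x^*}=0$.

*The limit law.* Fix $k\ge1$. Multiply (8) by $\mathbf 1\{N_m=k\}$ and substitute $x=x^*+u/\sqrt m$. This gives
$$k\Pr\{N_m=k\}=\int_{B_{\rho\sqrt m}}m^{q/2}\mathrm E\big[\#(\mathcal S_m(x)\cap Q);N_m=k\big]\,du+o(1).$$
Fix $u$. For large $m$, $N_m=\#(\mathcal S_m(x)\cap B_T)$ outside $E_T(x)$. Apply Lemma 7(b) and $(*)$, and let $T\to\infty$. The integrand converges to $\varphi_{\Sigma(x^*)}(H(x^*)u)\langle\mathbf 1\{\#\mathcal S=k\}\rangle_{x^*}$.

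By Lemma 7(a), the integrand is bounded by $Ce^{-\delta\|u\|^2}$ plus a term whose integral vanishes. Hence
$$\Pr\{N=k\}:=\lim_{m\to\infty}\Pr\{N_m=k\}=\frac{\langle\mathbf 1\{\#\mathcal S=k\}\rangle_{x^*}}{k\,|\det H(x^*)|},\qquad k\ge1.\tag{9}$$
Tightness gives convergence in distribution, with the remaining mass at zero. Multiplying (9) by $k$, summing, and using Lemma 6 gives (4).

*The last two assertions.* The same integration, with $(*)$, shows that the probability of a diameter above $2T/m$ has upper limit at most
$$C\int\min\big(e^{-\delta T},e^{-\delta\|u\|^2}\big)\,du.$$
This tends to zero as $T\to\infty$.

Finally, the probability of a nonstrict local minimizer in $\mathfrak D$ is at most
$$m^q\int_{\mathfrak D}\Pr\{x+Q/m\text{ contains one}\}\,dx+o(1).$$
This tends to zero by Lemma 7 and dominated convergence. □

## 5. Consequences for Retrospective Approximation

This section concerns the SOP. Let $m_1<m_2<\cdots$ be the sample sizes, and write $\bar F_{m_k}$ for the $k$th sample-path objective.

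### 5.1. Failure of Rigidity

Rigidity (Pasupathy 2010, Assumption 1) concerns the cluster points of sample-path local minimizers. It requires each of them to be a subsequential limit of points that minimize their sample paths over balls of one fixed radius. Under uniform convergence, every such cluster point is then a local minimizer of $f$.

**Theorem 4.** *Let the hypotheses of Theorem 3 hold, and suppose that $x^*$ is not a local minimizer of $f$. The probability that $\bar F_m$ has a local minimizer in $\mathfrak D$ converges. Its limit is positive if and only if*
$$A(x^*)\text{ is positive definite on }\ker H^+(x^*).\tag{10}$$
*If (10) holds and the samples are independent or nested across iterations, then wp1 $x^*$ is a cluster point of sample-path local minimizers and rigidity fails.*

**Proof.** By Theorem 3 the limit is $\Pr\{N\ge1\}$. By (4) and Theorem 2(iii), it is positive exactly when (10) holds. The limit is the same for every small ball around $x^*$.

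Assume (10) and fix such a ball. With independent samples, the second Borel–Cantelli lemma shows that wp1 the ball contains a sample-path local minimizer for infinitely many $k$. With nested samples, this event has probability at least $\Pr\{N\ge1\}$ and is invariant under finite permutations of the inputs. By the Hewitt–Savage law, its probability is one. Intersecting over a sequence of shrinking balls shows that $x^*$ is a cluster point.

The paths are uniformly bounded and Lipschitz near $x^*$. Hoeffding's inequality and the Borel–Cantelli lemma therefore give $\bar F_{m_k}\to f$ uniformly there wp1. Rigidity would make $x^*$ a local minimizer of $f$, so it fails. □

Condition (10) holds whenever $H^+\succ0$, and also whenever $A\succ0$. In either case, spurious local minimizers persist however large the sample is.

### 5.2. Convergence Without Rigidity

A cluster of stationary points is much narrower than $m^{-1/2}$, whereas resampling moves it by order $m^{-1/2}$. Sooner or later, the warm start lies below the entire cluster at a saddle point, and a descent solver cannot return there.

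Fix $K>0$. Call iteration $k$ *successful* if it returns $X_k\in\mathfrak D$ such that
$$\|X_k-X_k^*\|\le\epsilon_k\le K/\sqrt{m_k}\qquad\text{and}\qquad\bar F_{m_k}(X_k)\le\bar F_{m_k}(X_{k-1}),\tag{11}$$
where $X_k^*\in\mathfrak D$ is some stationary point of the $k$th sample path. The solver is otherwise arbitrary.

**Theorem 5.** *Let Assumptions 1 and 2 hold. Suppose that $H$ and $\Sigma$ are nonsingular at every critical point of $f$ in $\mathfrak D$. Let the samples be independent across iterations, and suppose that wp1 all but finitely many iterations are successful.*

*(i) Wp1, $\{X_k\}$ does not converge to a point that is not a local minimizer of $f$.*

*(ii) If the critical points in $\mathfrak D$ have distinct values, then wp1 $\{X_k\}$ converges to a local minimizer $X_\infty$ of $f$.*

*(iii) In case (ii), suppose also that $\epsilon_k=K/\sqrt{m_k}$ and $1<\gamma_1\le m_k/m_{k-1}\le\gamma_2<\infty$. Suppose that iteration $k$ visits $n_k<\infty$ points, and that wp1, for large $k$,*
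$$n_k\le C\big(1+\log^+(\|X_{k-1}-X_k^*\|/\epsilon_k)\big).$$
*Then the work $W_k=\sum_{j\le k}n_jm_j$ satisfies $W_k\|X_k-X_\infty\|^2=O_p(1)$.*

**Proof.** The critical points in $\mathfrak D$ are isolated, hence finite in number. Because $m_k\ge k$, the failure probabilities in Lemma 2(b) and (c) are summable over $k$. By Lemma 2(c), $X_k$ approaches the set of critical points wp1.

Fix a critical point $x^*$, write $H=H(x^*)$, and put $U_k=-\sqrt{m_k}\,H^{-1}\bar Y_{m_k}(x^*)$. The $U_k$ are independent and converge in law to a nonsingular Gaussian vector.

Let $C_0=2\|H^{-1}\|$ and $\eta\le1/C_0$. Apply Lemma 2(b) with $x'=x^*$. For large $k$, every stationary point $X\in B(x^*,\rho)$ satisfies
$$\|\sqrt{m_k}(X-x^*)-U_k\|\le C_0\big(\eta\|U_k\|+m_k^{-1/4}\big).\tag{12}$$
Integrating the estimate of Lemma 2(b) along a segment gives, for $\|d\|\le\rho$,
$$\Big|\bar F_{m_k}(x^*+d)-\bar F_{m_k}(x^*)+\frac{U_k^THd}{\sqrt{m_k}}-\frac12d^THd\Big|\le\eta\|d\|^2+m_k^{-3/4}\|d\|.\tag{13}$$

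(i) If $x^*$ is not a local minimizer, then $He=-\lambda e$ for some unit vector $e$ and $\lambda>0$. For $M\ge1$, take $\eta=1/(2C_0(M+1))$ and define
$$G_k=\{\|U_{k-1}-Me\|\le1,\ \|U_k\|\le1\}.$$
The events $G_{2k}$ are independent, and their probabilities have a positive limit. Infinitely many of them occur wp1.

Suppose that $X_k\to x^*$, and take a large $k$ for which $G_k$ occurs. Put $s=m_{k-1}^{-1/2}$. By (11) and (12),
$$\|X_{k-1}-x^*-sMe\|\le(K+2)s,\qquad\|X_k-x^*\|\le(K+2)s.$$
Since $m_k^{-1/2}\le s$, applying (13) at both points gives
$$\bar F_{m_k}(X_{k-1})-\bar F_{m_k}(X_k)\le s^2\big(-\tfrac12\lambda M^2+C_1M\big),$$
where $C_1$ depends only on $H$ and $K$. For $M>2C_1/\lambda$, this contradicts (11).

(ii) Let $x_k^\circ$ be the critical point nearest to $X_k$. The sample averages converge wp1 at each critical point and are uniformly Lipschitz nearby. Hence (11) gives $f(x_k^\circ)\le f(x_{k-1}^\circ)+o(1)$. There are finitely many critical values, so $f(x_k^\circ)$ is eventually nonincreasing and then constant. The values are distinct, so $x_k^\circ$ is eventually constant. Now apply (i).

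(iii) Let $\zeta_k$ be one plus the largest $\|U_k\|$ over the critical points. Then $\sup_k\mathrm E\zeta_k<\infty$. By (12), wp1 for large $k$,
$$\sqrt{m_k}\|X_k-X_\infty\|\le C\zeta_k,\qquad n_k\le C(\zeta_{k-1}+\zeta_k).$$
Thus $W_k$ is at most a finite random constant plus $C\sum_{2\le j\le k}m_j(\zeta_{j-1}+\zeta_j)$. This sum has expectation $O(m_k)$. Therefore $W_k=O_p(m_k)$, and the assertion follows. □

## 6. Postscript

We comment on two matters: the solver in Theorem 5 and the scope of the assumptions.

The bound on $n_k$ in Theorem 5(iii) expresses linear convergence, and kinks do not rule it out. Near a true minimizer, consider the step $x^+=x-\alpha\bar Y_m(x)$ with $0<\alpha<2/\|H\|$. For a nearby stationary point $X^*$, Lemma 2(b) gives
$$\|x^+-X^*\|\le(\|I-\alpha H\|+\alpha\eta)\|x-X^*\|+\alpha m^{-3/4}.$$
For small $\eta$, this is a contraction down to distance $O(m^{-3/4})$. That distance lies well within the tolerance $K/\sqrt m$ recommended by Pasupathy (2010).

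Our limits are taken with $q$ fixed, and we give no rate of convergence. The counts are for interior solutions and bounded inputs. The nonlattice condition excludes models whose pathwise gradients are integer valued. In the SOP, the paths themselves must be continuous. Finally, (4) and (5) concern means, and we do not claim that the counts concentrate around them.

## 7. Three Examples

In each example, $\mathfrak D$ is a small compact neighborhood of the stated critical set. Assumptions 1, 2, and 3(i) can be read from the formulas. Assumption 3(ii) holds because every nonzero linear functional of $Y$ has an absolutely continuous component.

### 7.1. A Newsvendor with a Quantity Discount

Let the demand $\xi$ be uniform on $[0,1]$, and let the list price $\tau$ be independent and uniform on $[2,3]$. For $0<x<2/3$, take
$$F(x,\xi,\tau)=\tau x-\tfrac32x^2+2(\xi-x)^+.$$
Then $f'(x)=\frac12-x$, so $x^*=\frac12$ is a strict *maximum* of expected cost. Here $A=-3$, $H^+=2$, and $H=-1$.

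By Theorems 2(ii) and 3, the expected number of sample-path local *minimizers* near $x^*$ tends to $2$. By Theorem 4, rigidity fails wp1.

### 7.2. Facility Location on an Interval

Let $\omega$ be uniform on $[0,1]$, let $q\ge2$, and take $F(x,\omega)=\frac12\min_i(\omega-x_i)^2$ for $0<x_1<\dots<x_q<1$. This is the $k$-means objective with $q$ centers. The switching functions are $h_j=\omega-(x_j+x_{j+1})/2$, and the optimum is $x_i^*=(2i-1)/(2q)$.

At $x^*$ we have $A=I/q$. Each switching function contributes unit mass to $\nu$, with $a=-(e_j+e_{j+1})/2$ and $c=-1/q$. Thus $H^+=0$, and $4qH$ is tridiagonal with diagonal $(3,2,\dots,2,3)$ and off-diagonal entries $-1$.

The leading minors of this matrix are $2i+1$ for $i<q$, and its determinant is $4q$. Hence
$$\mathrm EN_m\to\frac{q^{-q}}{4q\,(4q)^{-q}}=\frac{4^{q-1}}q.$$
With ten facilities the limit exceeds $26{,}000$, although $f$ is strongly convex near $x^*$.

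### 7.3. Two Facilities in a Disk

Let $\omega$ be uniform on the unit disk, and take $F=\frac12\min(\|\omega-x_1\|^2,\|\omega-x_2\|^2)$. Put $\varrho=4/(3\pi)$. The pairs $(\varrho e,-\varrho e)$ with $\|e\|=1$ form a circle $Z$ of critical points in $\mathbb R^4$, of length $2\sqrt2\pi\varrho$.

Use the orthonormal basis obtained by dividing $(e,e)$, $(e,-e)$, $(e^\perp,e^\perp)$, and $(e^\perp,-e^\perp)$ by $\sqrt2$. Take $h=\frac12(\|\omega-x_1\|^2-\|\omega-x_2\|^2)$. On the switching diameter $\omega=\tau e^\perp$, $|\tau|\le1$, we have
$$d\mu=\tfrac38\,d\tau,\qquad c=-1,\qquad a=\sqrt2\,(\varrho,0,0,-\tau).$$
It follows that $A=\frac12I$, that $w=\frac1{16}$, and that
$$H=\tfrac12\operatorname{diag}(1-3\varrho^2,1,1,0),\qquad\Sigma=\tfrac12\operatorname{diag}\big(\tfrac14-\varrho^2,\tfrac14-\varrho^2,\tfrac14,\tfrac14\big).$$
The kernel of $H$ is the tangent line of $Z$, so Corollary 1 gives
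$$\mathrm EN_m\sim\frac{4\pi\varrho}{\sqrt{2\pi}\,(1-3\varrho^2)}\sqrt m\approx4.63\sqrt m.$$
This counts ordered pairs of facilities. The expected number of sample-path local minimizers thus grows without bound as the sample grows.

## 8. Summary and Concluding Remarks

Under Assumptions 1–3, a sample-path problem near a nondegenerate point has a random cluster of solutions, possibly empty, with diameter $O_p(1/m)$. The limiting mean size of the cluster is determined by the mean pathwise derivative and the jump measure. In optimization, such clusters can occur at saddle points and maxima, so rigidity can fail in elementary models. Under the conditions of Theorem 5, fresh samples and descent are enough for RA to leave these points.

Two questions remain open.

(i) Formula (9) identifies the limiting law through a Poisson hyperplane process. We do not know its typical value in high dimension, or the limiting law along a critical manifold.

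(ii) Theorem 4 covers nested samples, but the proof of Theorem 5 uses independence. It would be useful to know which nested sample-size schedules also guarantee escape from spurious clusters.

## Appendix

**Proof of Lemma 1.** Near each point of the compact set $\Omega_j(x)$, the implicit function theorem lets $h_j(x',\cdot)$ replace one coordinate of $\omega$, for all $x'$ close to $x$. The inverse charts and their Jacobians are continuous in $x'$. Outside finitely many such charts, $|h_j(x',\cdot)|$ is bounded away from zero on $\Omega$. Boundedness of $\pi$ and compactness give (a).

For (b), use a partition of unity and substitute $h_j=s_nt$. Dominated convergence applies because $\pi$ is continuous almost everywhere on the limiting surface. For $i\ne j$, the closed set $\{|h_i(x,\cdot)|\le\beta\}$ has $\mu_{j,x}$-measure tending to zero with $\beta$. The portmanteau theorem then gives the assertion about two switching functions.

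For (c), the same charts with $h_j=0$ show that $\mu_{j,x}$ is weakly continuous in $x$. The pair $(a,b)$ is continuous in $(x,\omega)$ wherever only $h_j$ vanishes, so $\nu_x$ is weakly continuous. Each path is wp1 smooth near a given $x$. Dominated convergence gives continuity of $A$, $\Sigma$, and the law of $Y$, and it gives $\nabla f=g$ in the SOP.

Now split $[g(x+sy)-g(x)]/s$ according to whether some $|h_j(x,\omega)|$ is at most $Rs$. Choose $R$ so large that no sign can change otherwise. As $s\downarrow0$, the paths with no such $j$ contribute $A(x)y$. By (b), the others contribute
$$\iint b\big(\mathbf 1\{t+a^Ty>0\}-\mathbf 1\{t>0\}\big)\,dt\,d\nu_x=\int b\,a^Ty\,d\nu_x.$$
The directional derivatives are therefore $H(x)y$. Since $H$ is continuous, $g$ is $C^1$. □

**Proof of Lemma 2.** (a) Take a $\beta r$-net of $B_r$ with at most $(3/\beta)^q$ points, where $\beta\in(0,1)$ will be chosen below.

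At a net point $y$, the variables $Y(x+y/m,\omega_i)-Y(x,\omega_i)$ are bounded. By Lemma 1(a), their second moments are at most $Cr/m$. If $r/m$ is small enough, their mean is within $\eta r/(4m)$ of $H(x)y/m$. By Bernstein's inequality, their sum is within $\eta r/2$ of $(m'/m)H(x)y$, except with probability $Ce^{-\delta r}$.

If $\|y'-y\|\le\beta r$, every element of $\sum_i\mathcal Y(x+y'/m,\omega_i)$ is within $C\beta r+Cn_y$ of $\sum_iY(x+y/m,\omega_i)$. Here $n_y$ counts the paths with $\min_j|h_j(x+y/m,\omega_i)|\le\Lambda\beta r/m$. This count is binomial with mean at most $C\beta r$, and it exceeds twice that bound with probability at most $e^{-\delta\beta r}$. Choose $\beta$ so that the resulting error is at most $\eta r/2$, and take a union bound over the net.

(b) Apply (a) on a ball around $x^*$, with $\eta'=\min(\eta,1)/8$. Do so at every point of a grid of mesh $1/m$ and at every scale $r=2^im^{1/4}\le8\rho m$, $i\ge0$. For small $\rho$, the total failure probability is at most $Ce^{-\delta m^{1/4}}$.

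Given $x$ and $x'$, choose a grid point $x_0$ within $\sqrt q/m$ of $x$, and the smallest scale that covers both points. For large $m$,
$$\|v-v'-H(x_0)(x-x')\|\le2\eta'r/m\le\tfrac\eta2\|x-x'\|+m^{-3/4}.$$
Decrease $\rho$ so that $\|H(x_0)-H(x^*)\|\le\eta/2$.

(c) Cover the set by finitely many balls of a small radius $\beta$, centered in the set, with $\beta(1+\max\|H\|)<\frac12\min\|g\|$. Apply (a) with $\eta=1$ and $r=\beta m$ at each center. Apply Hoeffding's inequality to $\bar Y_m$ at the same centers. □

**Proof of Lemma 3.** We use two facts from real algebraic geometry. First, $l$ polynomials of bounded degree on $\mathbb R^q$ realize at most $C(1+l)^q$ sign vectors in $\{-,0,+\}^l$ (Pollack and Roy 1993). Second, the finite members of a semialgebraic family have uniformly bounded cardinality (van den Dries 1998, Chapter 3).

Fix a sign vector of the switching functions, and let $R$ be the sum of squares of those that vanish. Near any point with this sign vector, the set of points sharing it coincides with $\{R=0\}$. On that set, $\bar F_m$ in the SOP, or $\|\bar Y_m\|^2$ in the SRFP, equals a single polynomial $P$. A solution with this sign vector is a strict local minimizer of $P$ on $\{R=0\}$.

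The set of such minimizers is countable and semialgebraic, hence finite. The degrees of $P$ and $R$ do not depend on $m$, so the second fact bounds its size by a constant. Apply the first fact with $l=Jm$ or $l=Jn$. □

**Proof of Lemma 4.** Let $\chi$ be the characteristic function of one summand. Conditioning on being far changes the law by $O(1/m)$ in total variation. The unconditioned laws, for $x\in\mathfrak D$, form a weakly compact family of nonlattice laws with uniformly bounded support.

Hence, on each bounded set of $\theta$,
$$|\chi(\theta)|\le e^{-\delta\|\theta\|^2}$$
uniformly for $x\in\mathfrak D$ and large $m$. Near zero this follows from Taylor's formula, and away from zero it follows from compactness.

We now follow the usual Fourier proof of the local limit theorem (Stone 1965; Breiman 1968, Chapter 10). Let $\psi$ be continuous and integrable, with compactly supported Fourier transform $\hat\psi$. Then
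$$m^{q/2}\mathrm E\psi(S_l)=(2\pi)^{-q}\int\hat\psi(\theta/\sqrt m)\,\chi(\theta/\sqrt m)^l\,d\theta.\tag{14}$$
Fix a strictly positive $\psi_0$ of this kind, such as the product over coordinates of $(\sin^2u+\sin^2(\sqrt2u))/u^2$.

(a) Apply (14) to translates of $\psi_0$. Every unit ball has probability at most $Cm^{-q/2}$. A ball of radius $r$ is covered by $Cr^q$ unit balls.

(b) If $\sqrt m\|g(x)\|$ is at most a large constant, use (a). Otherwise, split $S_l$ into two halves. Since $\mathrm ES_l=lg(x)+O(1)$, the event $\|S_l\|\le r$ forces one half to deviate from its mean by at least $m\|g(x)\|/8$. By Hoeffding's inequality, this has probability at most $Ce^{-\delta m\|g(x)\|^2}$. Condition on that half and apply (a) to the other.

(c) The central limit theorem gives $\chi(\theta/\sqrt m)^l\to\exp(\mathrm i\theta^Tv-\frac12\theta^T\Sigma(x)\theta)$. By dominated convergence, (14) tends to $\varphi_{\Sigma(x)}(v)\int\psi$.

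Apply this to $\psi(u)=\psi_0(u)e^{\mathrm i\theta_0^Tu}$ for every $\theta_0$. By Lévy's continuity theorem, the measures $m^{q/2}\psi_0(u)\Pr\{S_l\in du\}$ converge weakly to $\varphi_{\Sigma(x)}(v)\psi_0(u)\,du$. Dividing by $\psi_0$ proves the vague convergence. □

**Proof of Lemma 5.** Call $y$ a *candidate* if (6) holds with $s\in[0,1]^I$. Fix $I$ and the signs of the $\ell_i$ for $i\notin I$. Equation (6), together with $t_i=-a_i^Ty$ for $i\in I$, defines an affine map
$$\big(y,s,(t_i)_{i\notin I}\big)\mapsto(z,t)$$
from $\mathbb R^{q+n}$ to itself.

Discard the range of each singular map of this kind. For each nonsingular map, discard the image of the set where $y\in\mathcal N$ or some $s_i\in\{0,1\}$. Only a null set of $(t,z)$ has been discarded.

For the remaining $(t,z)$, there are finitely many candidates. Each avoids $\mathcal N$, has $s\in(0,1)^I$, and has a nonsingular matrix
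$$\begin{pmatrix}A&[b_i]_{i\in I}\\ [a_i]_{i\in I}^T&0\end{pmatrix}.\tag{15}$$

Zeros and local minimizers of an approximating sequence are stationary. Passing to a subsequence of their coefficients $s_i$ shows that all their limit points in $B_T$ are candidates. It remains to examine a small fixed neighborhood of each candidate $y^0$.

*SRFP.* At an exact zero, all coefficients belong to $\{0,1\}$. A candidate that is a limit of zeros therefore has $I$ empty, and $A$ is nonsingular by (15). Near such a candidate, the inverse function theorem gives exactly one zero for large $m$, and this zero converges to $y^0$.

*SOP.* By (2) and (15), the $a_i$, $i\in I$, are linearly independent and the corresponding $c_i$ are nonzero. Moreover, $A_L$ is nonsingular, where $L$ is the orthogonal complement of these $a_i$.

For $i\in I$, put $u_i=D_{i,m}/c_i$. Near $y^0$, both $u_i$ and $\ell_{i,m}$ increase strictly in the direction $a_i$, and $u_i$ vanishes where $\ell_{i,m}$ does. They therefore have the same sign.

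Complete the $u_i$ to coordinates $(u,v)$, where $v$ is the orthogonal projection of $y-y^0$ on $L$. These coordinates converge in $C^2$ to affine coordinates. In them, the objective is
$$R_m(u,v)+\sum_{i\in I}c_iu_i^+,$$
where $R_m\to R$ in $C^2$. By (6), at the origin,
$$\partial R/\partial u_i=-c_is_i,\qquad\nabla_vR=0,\qquad\nabla_v^2R=A_L.$$

On a small fixed neighborhood and for large $m$, the derivative of the objective in $u_i$ is thus close to $-c_is_i$ when $u_i<0$, and close to $c_i(1-s_i)$ when $u_i>0$. A point is therefore a local minimizer exactly when $u=0$, all $c_i$ with $i\in I$ are positive, and $v$ locally minimizes $R_m(0,\cdot)$.

By the inverse function theorem, $R_m(0,\cdot)$ has exactly one critical point nearby. It tends to zero, and its Hessian has the signature of $A_L$. The neighborhood therefore contains exactly one local minimizer, which is strict, if $I$ is admissible. Otherwise it contains none.

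In both contexts, the constant approximating sequence, on arbitrarily large balls, gives (a). A general approximating sequence gives (b). □
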